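# Tight Exponential Complexity of Product Complementarity When Bounds Are Kept Out of a Nonconvex Proximal Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of oracle calls needed to find an approximate KKT point of $f+h$ on the nonnegative orthant. Here $\nabla f$ is $L$-Lipschitz, $h$ is lower semicontinuous and possibly nonconvex, and the proximal operator of $h$ is available for every scalar step length but does not include the bounds. We use the criterion of Leconte and Orban: dual residual at most $\epsilon_d$ and $x_iz_i\le\epsilon_p$. Let $D$ bound the gap between the objective at the vector of ones and its infimum on $\mathbb R^n$. For $\epsilon_d\le\epsilon_p$ and $\epsilon_p/D$ small, the dimension-free complexity is
$$\Theta\big((LD+\epsilon_p^2\exp(2D/\epsilon_p))/\epsilon_d^2\big).$$
The lower bound holds for randomized algorithms, and a proximal gradient method with a truncated logarithmic barrier attains it. The cost is already exponential with three variables, and it becomes polynomial if $\min(x_i,z_i)$ replaces the product. We also show that, for small $\mu/D$, solving the logarithmic barrier subproblem with parameter $\mu$ to Euclidean residual $\mu$ takes $\exp(\Omega(D/\mu))$ calls with two variables, even if the proximal operator accepts boxes and diagonal scalings. The hard regularizers are smooth, depend on the tolerances, and have exponentially large derivatives.

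## 1. Introduction

This paper concerns the worst-case cost of
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+h(x)\quad\text{subject to } x\ge0,\tag{1.1}$$
with a smooth term $f$ and a lower semicontinuous regularizer $h$, neither assumed convex. When $h$ is not separable, its proximal operator may be available although its proximal operator over the orthant is not. With this motivation, Leconte and Orban [10] propose the interior-point method RIPM, which solves subproblems
$$\underset{x>0}{\text{minimize}}\ \ f(x)+h(x)-\mu\sum_{i=1}^n\log x_i\tag{1.2}$$
for decreasing values of $\mu$. They measure accuracy by a dual residual $\epsilon_d$ and by the condition $x_iz_i\le\epsilon_p$ on the multipliers $z$.

Their analysis keeps the iterates away from the boundary by bounding the value of the barrier. If the objective can decrease by $D$, such an argument only guarantees a distance of order $\exp(-D/\mu)$, where the barrier has curvature $\mu\exp(2D/\mu)$. We ask whether a better analysis or algorithm can remove this factor.

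It cannot be removed if the bounds stay outside the proximal operator and step lengths are scalar. For $\epsilon_d\le\epsilon_p\le D/C_0$, with $C_0$ an absolute constant, the dimension-free complexity is
$$\Theta\!\left(\frac{LD+\epsilon_p^2\exp(2D/\epsilon_p)}{\epsilon_d^2}\right).\tag{1.3}$$
The upper bound is Theorem 4.2 and the lower bound is Theorem 5.3. In the same setting, three variables suffice for a lower bound of order $\exp(D/(2\epsilon_p))$ (Theorem 5.5), and the cost remains exponential if the output may violate the bounds by one (Corollary 5.6).

The construction uses a regularizer that behaves like $\epsilon_p\log x_1$ down to an exponentially small value of $x_1$. This confines the approximate KKT points to a thin layer. In that layer the regularizer is so concave in $x_1$ that only proximal steps with exponentially small step length can end there. We hide a hard problem in the other variables inside the layer.

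RIPM itself evaluates proximal operators over boxes, and the results above cover such evaluations only under a restriction on the step length (Step Assumption 3.1). Theorem 6.1 has no such restriction. It shows that, for $\mu\le D/C_0$, solving (1.2) to Euclidean residual $\mu$ requires order $\exp(D/(12\mu))$ calls with two variables, even with boxes and diagonal scalings.

### Related research

De Marchi and Themelis [5] prove finite termination of an interior proximal gradient method with the condition $\min(x_i,z_i)\le\epsilon_p$. They mention the product as an alternative, and [10] adopts it. Proposition 4.3 and Theorem 5.3 show that the two choices are exponentially far apart.

Azmi and De Marchi [1] bound the total complexity of interior proximal methods for convex $h$, under assumptions on the barrier path and on smoothness along the iterates. Hinder and Ye [8] obtain polynomial bounds for logarithmic barrier methods in terms of Lipschitz constants of the data and their derivatives. Bian, Chen and Ye [2] and Haeser, Liu and Ye [6] use affine scaling for objectives that are singular at the boundary. Proposition 4.4 uses their scaling idea.

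Carmon, Duchi, Hinder and Sidford [4] prove the lower bound $\Omega(LD/\epsilon^2)$ for smooth unconstrained problems. Liu, Lin and Xu [11] add affine constraints and a convex regularizer, and gain a condition number factor. Hamaguchi, Marumo and Takeda [7] show that deterministic methods need $\Omega(\epsilon^{-2})$ proximal calls for convex $h$, even when $f$ is known. These are the closest lower bounds that we know, and all are polynomial. Our Lemma 5.2 adapts the chain of [4], with the arctangent component of Sun and Hong [13]. Hiding random directions from a proximal oracle goes back to Woodworth and Srebro [15].

Vavasis [14], Bubeck and Mikulincer [3], and Hollender and Zampetakis [9] prove lower bounds in the plane by hiding a descending path. Lemma 5.4 is a simple version of that device. The new ingredients here are Lemma 5.1 and the localization argument in Theorem 6.1, which make these devices effective against a global proximal oracle at an exponentially small scale.

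### Notation

Norms are Euclidean or spectral, $\mathbf 1$ is the vector of ones, $X=\operatorname{diag}(x)$, $x_{\min}=\min_ix_i$, and $t_+=\max(t,0)$. A *box* is a nonempty product of closed intervals, possibly unbounded. The symbols $c_0>0$ and $C_0\ge1$ denote a sufficiently small and a sufficiently large absolute constant.

## 2. Background

We write $\partial h$ for the limiting subdifferential and
$$\operatorname{prox}_{\nu h}(x)=\operatorname*{argmin}_u\ h(u)+\tfrac1{2\nu}\|u-x\|^2 .$$
If $u$ minimizes $h+\varphi$, $h(u)$ is finite and $\varphi$ is $C^1$, then $-\nabla\varphi(u)\in\partial h(u)$ [12, Exercise 8.8 and Theorem 10.1]. All our hard regularizers are $C^\infty$. For them, $\partial h=\{\nabla h\}$ and the constraint qualification of [10] holds at every feasible point.

**Lemma 2.1.** *Let $F$ and $\tilde F$ attain their minima over a set $Q$ at $p$ and $\tilde p$.*

1. *If $F=\tilde F$ at every minimizer of either function, they have the same minimum and the same minimizers.*
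2. *If $Q$ is convex, both functions are differentiable and $F$ is $\alpha$-strongly convex, then $\alpha\|\tilde p-p\|\le\|\nabla F(\tilde p)-\nabla\tilde F(\tilde p)\|$.*

*Proof.* In part 1, $F(p)\le F(\tilde p)=\tilde F(\tilde p)\le\tilde F(p)=F(p)$ for any minimizers $p$ and $\tilde p$. In part 2, the two optimality conditions give
$$\alpha\|\tilde p-p\|^2\le(\nabla F(\tilde p)-\nabla F(p))^T(\tilde p-p)\le(\nabla F(\tilde p)-\nabla\tilde F(\tilde p))^T(\tilde p-p).\qquad\square$$

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $S'>0$ on $(0,1)$, and $S(1-t)=1-S(t)$. Let $\kappa\ge1$ bound $|S'|$ and $|S''|$. The bump
$$\beta(t):=S(2-|t|)$$
equals $1$ for $|t|\le1$, vanishes for $|t|\ge2$, and satisfies $|\beta'|,|\beta''|\le\kappa$.

## 3. Stationarity and oracles

**Problem Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz with $L\ge0$, the function $h$ is proper and lower semicontinuous, and $(f+h)(\mathbf 1)-\inf_{\mathbb R^n}(f+h)\le D$.

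**Definition 3.1** ([10, Section 5.3]). A point $x\ge0$ is an *$(\epsilon_p,\epsilon_d)$-KKT point* if some $z\ge0$ and $v\in\partial h(x)$ satisfy
$$\|\nabla f(x)+v-z\|\le\epsilon_d,\qquad|x_i|z_i\le\epsilon_p\quad(i=1,\dots,n).\tag{3.1}$$

We call $x$ a *relaxed* KKT point if it satisfies these conditions with $x\ge-\mathbf 1$ in place of $x\ge0$.

**Parameter Assumption 3.1.** $0<\epsilon_d\le\epsilon_p\le D/C_0$.

A *scalar query* consists of a point $x\in\mathbb R^n$, a step length $\nu>0$ and a box $Q$. The answer consists of the germs of $f$ and $h$ at $x$, which determine their values and all derivatives there, and the whole set
$$\operatorname*{argmin}_{u\in Q}\ h(u)+\tfrac1{2\nu}\|u-x\|^2.\tag{3.2}$$
The main case is $Q=\mathbb R^n$. Our lower bounds also allow other boxes, subject to the following condition with a given $K\ge1$.

**Step Assumption 3.1.** Every scalar query satisfies $\nu\epsilon_p\le Ka^2$ for each finite endpoint $a$ of an interval defining $Q$.

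This places no restriction on $\nu$ when $Q=\mathbb R^n$. It excludes $Q=\mathbb R^n_+$, which would permit the projected method.

Consider the Cauchy step of RIPM at $x$, with the exact model of $h$ and fraction-to-the-boundary parameter $\delta$. Its box has all endpoints at least $\delta x_{\min}$. If
$$\nu\le\|X^{-1}Z\|^{-1}\quad\text{and}\quad x_iz_i\ge\mu/2\ \text{ for all } i,\tag{3.3}$$
then $\nu\le2x_{\min}^2/\mu$, and Step Assumption 3.1 holds with $K=\max(1,2\epsilon_p/(\mu\delta^2))$. Condition (3.3) can fail, for example in the variant of [10] that caps $X^{-1}Z$.

A *diagonal query* consists of a point $x$, a separable quadratic $\pi$ and a box $Q$, where $Q$ is compact or $\pi$ is strongly convex. The answer consists of the germs at $x$ and the set $\operatorname{argmin}_Q(h+\pi)$. With the exact model of $h$, every proximal evaluation of RIPM and of its diagonal variant RIPMDH is a diagonal query.

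An algorithm knows $n$, $L$, $D$ and the tolerances. It chooses its queries and its output from the previous answers and a random seed. A task *requires $N$ queries* on a class of problems if every algorithm making fewer than $\lfloor N\rfloor$ queries fails with probability at least $1/2$ on some problem in the class.

The next lemma is the usual progress argument [4, 15], and applies to either type of query.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_T$ be independent random variables with finite ranges. Let $P_1,\dots,P_T$ be problems in the same dimension, with $P_k$ determined by $\xi_1,\dots,\xi_k$. Call a query $k$-safe if $P_k$ and $P_T$ give it the same answer and its point $x$ is not a valid output for $P_T$. Suppose that, for each $k$ and each value of $\xi_1,\dots,\xi_{k-1}$, every fixed allowed query is $k$-safe with conditional probability at least $1-1/(2T)$. Then the task requires $T$ queries on the problems $P_T$.*

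*Proof.* Fix the seed. We may assume that the algorithm makes $T-1$ queries, and we regard its output as the point of a $T$-th query. On histories that no problem produces, let it make any allowed query.

Simulate the algorithm by answering its $k$-th query with $P_k$. That query depends only on $\xi_1,\dots,\xi_{k-1}$. Hence, with probability at least $1/2$, the $k$-th simulated query is $k$-safe for every $k$. In that event, the simulation coincides with the run on $P_T$ by induction, and the output is invalid. Averaging over the seed gives a value of $(\xi_1,\dots,\xi_T)$ for which the failure probability is at least $1/2$. $\square$

## 4. Barrier methods

### 4.1. A truncated logarithmic barrier

For $\mu>0$, define
$$b(t):=\begin{cases}\mu(t-1-\log t),&0<t\le1,\\0,&t\ge1,\end{cases}\qquad\phi(x):=\sum_{i=1}^nb(x_i),\qquad F:=f+h+\phi.$$
The function $b$ is nonnegative and nonincreasing, $-tb'(t)=\mu(1-t)_+$, and $b'$ is $\mu\tau^{-2}$-Lipschitz on $[\tau,\infty)$ for every $\tau>0$.

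**Algorithm 4.1.** Set $\mu=\epsilon_p$ and $x_0=\mathbf 1$. For $j=0,1,\dots$:

1. Set $E_j=F(x_j)-F(x_0)+D$, $\ \tau_j=\exp(-1-E_j/\mu)$, $\ \Lambda_j=L+\mu\tau_j^{-2}$ and $\nu_j=1/(2\Lambda_j)$.
2. Choose $x_{j+1}\in\operatorname{prox}_{\nu_jh}(x_j-\nu_j\nabla(f+\phi)(x_j))$, and set $s_j=x_{j+1}-x_j$.
3. Set $r_j=\nabla(f+\phi)(x_{j+1})-\nabla(f+\phi)(x_j)-s_j/\nu_j$. If $\|r_j\|\le\epsilon_d$, return $x_{j+1}$.

After one query at $x_0$, each iteration uses two scalar queries with $Q=\mathbb R^n$.

**Lemma 4.1.** *Under Problem Assumption 3.1, the iterates exist and are positive. Moreover,*
$$0\le E_{j+1}\le E_j-\frac{\|r_j\|^2}{18\Lambda_j},\qquad r_j\in\nabla(f+\phi)(x_{j+1})+\partial h(x_{j+1}).$$

*Proof.* Suppose $x_j>0$. Since $f+h\ge F(x_0)-D$ on $\mathbb R^n$, we have $0\le\phi(x_j)\le E_j$. The same bound shows that $h+\frac L2\|\cdot\|^2$ has an affine minorant. As $1/\nu_j>L$, the point $x_{j+1}$ exists.

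Because $b(\tau_j)=E_j+\mu\tau_j>E_j$, every component of $x_j$ exceeds $\tau_j$. Replace $b$ on $(-\infty,\tau_j]$ by its tangent at $\tau_j$, and call the resulting sum $\tilde\phi$. The gradient of $f+\tilde\phi$ is $\Lambda_j$-Lipschitz on $\mathbb R^n$. The descent lemma and the definition of $x_{j+1}$ give
$$(f+h+\tilde\phi)(x_{j+1})\le F(x_j)-\tfrac12\Lambda_j\|s_j\|^2.$$
Thus $\tilde\phi(x_{j+1})\le E_j$, so every component of $x_{j+1}$ exceeds $\tau_j$, and $\tilde\phi=\phi$ near $x_{j+1}$. The inequalities follow from $\|r_j\|\le3\Lambda_j\|s_j\|$. The inclusion is the optimality condition of step 2. $\square$

**Theorem 4.2.** *Let Problem Assumption 3.1 hold and $0<\epsilon_d\le\epsilon_p$. Algorithm 4.1 returns an $(\epsilon_p,\epsilon_d)$-KKT point within*
$$1+\frac{19LD+71\epsilon_p^2\exp(2D/\epsilon_p)}{\epsilon_d^2}$$
*iterations.*

*Proof.* At termination, (3.1) holds with $z=-\nabla\phi(x_{j+1})$.

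Put $\Lambda(E)=L+\mu\exp(2+2E/\mu)$, so that $\Lambda_j=\Lambda(E_j)$. If iteration $j$ does not terminate, then $E_j-E_{j+1}\ge d_j:=\epsilon_d^2/(18\Lambda_j)$. Since $d_j\le\mu/100$, we have $\Lambda\ge\exp(-1/50)\Lambda_j$ on $[E_j-d_j,E_j]$. Therefore $\int_{E_{j+1}}^{E_j}\Lambda\ge\epsilon_d^2/19$. The intervals $[E_{j+1},E_j]$ lie in $[0,D]$ and have disjoint interiors, and
$$\int_0^D\Lambda\le LD+\tfrac12\exp(2)\,\mu^2\exp(2D/\mu).$$
The bound follows. $\square$

### 4.2. Two changes that give polynomial bounds

The next two results use standard techniques. We include them to show which hypotheses the lower bounds need. The first uses a shifted quadratic penalty.

**Proposition 4.3.** *Let Problem Assumption 3.1 hold and $\delta\in(0,1]$. With $O(1+(LD+D^2/\delta^2)/\epsilon_d^2)$ scalar queries with $Q=\mathbb R^n$, one finds $x,z\ge0$ that satisfy the first inequality of (3.1), with $z_i\le2D/\delta$, and with $z_i=0$ whenever $x_i\ge\delta$.*

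*Proof.* Run Algorithm 4.1 with $b(t)=D\delta^{-2}(\delta-t)_+^2$ on $\mathbb R$ and $\Lambda_j=L+2D/\delta^2$. As in Lemma 4.1, each nonterminating iteration decreases $F$ by at least $\epsilon_d^2/(18\Lambda_j)$, and $\phi(x_j)\le D$. The latter inequality implies $x_j\ge0$. Take $z=-\nabla\phi(x)$ at the output. $\square$

The choice $\delta=\min(1,\epsilon_p)$ gives $\min(x_i,z_i)\le\epsilon_p$ at polynomial cost. Since $x_i^{1+a}z_i\le2D\delta^a$, the condition $x_i^{1+a}z_i\le\epsilon_p$ also has polynomial cost for each fixed $a>0$. If $f+h$ is $G$-Lipschitz, then $z_i\le G+\epsilon_d$, and $\delta=\min(1,\epsilon_p/(G+\epsilon_d))$ gives (3.1). Exponentially large derivatives are therefore necessary in an exponential lower bound.

The second change scales the proximal term.

**Proposition 4.4.** *Let Problem Assumption 3.1 hold and $0<\epsilon_d\le\epsilon_p\le D$. An $(\epsilon_p,\epsilon_d)$-KKT point can be found with $O((LD+D^2)/\epsilon_d^2)$ diagonal queries with $Q=\mathbb R^n$.*

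*Proof.* Use the barrier of Section 4.1 with $\mu=\epsilon_p/2$, put $M=8D$, and start from $\mathbf 1$. At $x>0$ with $F(x)\le F(\mathbf 1)$, move to $x+s$, where $s$ minimizes the coercive function
$$\nabla(f+\phi)(x)^Ts+h(x+s)+L\|s\|^2+M\|X^{-1}s\|^2.$$
Let $r=X^{-1}s$ and $c_i=b(x_i)+b'(x_i)s_i+\frac M2r_i^2$. Comparison with $s=0$ gives
$$(f+h)(x+s)+\textstyle\sum_ic_i\le F(x)-\tfrac L2\|s\|^2-\tfrac M2\|r\|^2,$$
so $\sum_ic_i\le D$. If $r_i\ge-1/2$, then $c_i\ge b(x_i+s_i)\ge0$, because $M\ge4\mu$. If $r_i<-1/2$, then $c_i>M/8=D$. The second case is therefore impossible, and $F$ decreases by at least $\frac L2\|s\|^2+\frac M2\|r\|^2$. Within $1+(72L+128M)D/\epsilon_d^2$ iterations, we reach a step with $L\|s\|\le\epsilon_d/6$ and $M\|r\|\le\epsilon_d/8$.

For that step, define $\tilde z$ by $x_i\tilde z_i=\mu(1-x_i)_+-2Mr_i$. Optimality gives $v\in\partial h(x+s)$ with $\|\nabla f(x+s)+v-\tilde z\|\le3L\|s\|\le\epsilon_d/2$. We have $\tilde z_i\ge0$ if $x_i\le1/2$, and $\tilde z_i\ge-4M|r_i|$ otherwise. Hence $z=\tilde z_+$ satisfies $\|z-\tilde z\|\le\epsilon_d/2$. Finally, $|r_i|\le1/64$, so $(x_i+s_i)z_i\le\frac{65}{64}\cdot\frac32\mu\le\epsilon_p$. $\square$

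## 5. Lower bounds for approximate KKT points

Parameter Assumption 3.1 and Step Assumption 3.1 hold throughout this section, and all queries are scalar.

### 5.1. A concave boundary layer

Let $C_1=54\kappa+122$. We set
$$\tau=\exp(C_1-D/\epsilon_p),\qquad\sigma=2\tag{5.1}$$
for KKT points, and
$$\tau=\exp(C_1-D/(2\epsilon_p)),\qquad\sigma=1/\tau\tag{5.2}$$
for relaxed KKT points. In both cases, let $\eta=\tau\epsilon_d/\epsilon_p\le\tau$. By the choice of $C_0$, we may assume that $\tau$ is below any given absolute constant, and in particular that $2\le\sigma\le1/\tau$.

Define the nonnegative $C^\infty$ function
$$V(t):=\int_{-\infty}^tS(a+\sigma+1)\left[2\eta+2\kappa(4-a)\big(1-S(|a|-2)\big)+\frac{S(|a|-2)}{|a|}\right]da,$$
where the last fraction is zero at $a=0$. It satisfies
$$V''(t)=-2\kappa\quad\text{if }|t|\le2,\tag{5.3}$$
$$V'(t)-|\beta'(t)|\ge2\eta+1/|t|\quad\text{if }t\ge-\sigma\text{ and }|t|\ge1,\tag{5.4}$$
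$$V(1/\tau)\le54\kappa+\log(\sigma/\tau).\tag{5.5}$$
Indeed, $V'(t)=2\eta+2\kappa(4-t)$ for $|t|\le2$, which gives (5.3) and also (5.4) in that range. For $|t|\ge2$, inequality (5.4) follows from $\beta'(t)=0$ and from $2\kappa(4-t)\ge2$ on $[-3,3]$. The three terms in brackets contribute at most $6\eta/\tau\le6$, $48\kappa$ and $\log(\sigma/\tau)$ to (5.5).

Given $C^\infty$ functions $q$ and $g$ on $\mathbb R^{n-1}$ with
$$q\ge0,\qquad q(\mathbf 1/\tau)\le120,\qquad-1\le g\le0,\tag{5.6}$$
write $x=\tau(t,p)$ with $t\in\mathbb R$ and $p\in\mathbb R^{n-1}$, and define
$$f=0,\qquad h(x):=\epsilon_p\big[V(t)+q(p)+\beta(t)g(p)\big].\tag{5.7}$$
We write a query as $x=\tau(\bar t,\bar p)$ and $Q=\tau(I\times Q')$, with scaled step length $\hat\nu=\nu\epsilon_p/\tau^2$.

**Lemma 5.1.** *Problem (5.7) has the following properties.*

1. *Problem Assumption 3.1 holds.*
2. *If $\tau(t,p)$ satisfies (3.1) for some $z\ge0$, and $t\ge-\sigma$, there is $\zeta\ge0$ such that*
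$$\|\nabla(q+g)(p)-\zeta\|\le\eta,\qquad|p_i|\zeta_i\le1\ \text{ for all }i.\tag{5.8}$$
3. *Let $\tilde g$ also satisfy (5.6). Replacing $g$ by $\tilde g$ leaves the set (3.2) unchanged if $\hat\nu>4K$. It also leaves that set unchanged if, for every $\theta\in[0,1]$, it preserves the minimum and the minimizers over $Q'$ of*
$$q(p)+\theta g(p)+\tfrac1{2\hat\nu}\|p-\bar p\|^2.\tag{5.9}$$

*Proof.* By (5.5) and (5.6), $h(\mathbf 1)-\inf h\le\epsilon_p(\log(\sigma/\tau)+54\kappa+121)$. This is at most $D$ under either (5.1) or (5.2).

For part 2, multiply the dual residual by $\tau/\epsilon_p$ and put $(\zeta_0,\zeta)=\tau z/\epsilon_p$. The scaled residual has norm at most $\eta$, and $|t|\zeta_0\le1$ and $|p_i|\zeta_i\le1$. If $|t|\ge1$, its first component is
$$V'(t)+\beta'(t)g(p)-\zeta_0\ge2\eta$$
by (5.4), a contradiction. Thus $\beta(t)=1$, and the remaining components give (5.8).

For part 3, the objective of (3.2), divided by $\epsilon_p$, is
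$$V(t)+\tfrac1{2\hat\nu}(t-\bar t)^2+q(p)+\beta(t)g(p)+\tfrac1{2\hat\nu}\|p-\bar p\|^2.$$
It is continuous and coercive. The second claim follows by minimizing first over $p$, with $\theta=\beta(t)$.

Now let $\hat\nu>4K$, and suppose that a minimizer has $|t|\le2$. If $t$ is an endpoint of $I$, Step Assumption 3.1 gives $\hat\nu\le Kt^2\le4K$, a contradiction. Otherwise, the second derivative in $t$ must be nonnegative. By (5.3), however, it is at most $-2\kappa+1/\hat\nu+\kappa<0$. Hence every minimizer, for $g$ or for $\tilde g$, has $|t|>2$. The two objectives agree there, and Lemma 2.1 applies. $\square$

### 5.2. The matching lower bound

Let $T\ge1$ and $m\ge1$ be integers, and divide the coordinates of $\mathbb R^{Tm}$ into $T$ blocks of length $m$. Let $\xi_i$ be supported on block $i$, with independent entries uniform on $\{\pm m^{-1/2}\}$. These vectors are independent and orthonormal. Put $a_0=1$, $a_i(y)=\sqrt T\,\xi_i^Ty$, and
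$$\Psi(a)=S(2a-1),\qquad\Phi(a)=2\pi+4\arctan a,\qquad H_k(y)=\frac1T\sum_{i=1}^k\Psi(a_{i-1})\Phi(a_i),$$
with $H_0=0$. Both $\Psi$ and $\Phi$ are bounded, nonnegative and nondecreasing, with bounded first and second derivatives. Also $\Phi'\ge2$ on $[-1,1]$.

In the directions $\xi_i$, the gradient of $H_k$ has components $O(T^{-1/2})$, and its Hessian is tridiagonal with bounded entries. Hence an absolute constant $\Gamma\ge1$ bounds $H_k$, $\|\nabla H_k\|$, $\|\nabla^2H_k\|$, $\sqrt T|H_k-H_{k-1}|$ and $\sqrt T\|\nabla H_k-\nabla H_{k-1}\|$. Define
$$G_k(y):=-S(\Gamma+2-\|y\|)\,H_k(y)\le0 .$$
With $\Gamma_1=4\kappa\Gamma$, the product rule gives
$$|G_k|,\ \|\nabla G_k\|,\ \|\nabla^2G_k\|\le\Gamma_1,\qquad\|\nabla G_k-\nabla G_{k-1}\|\le\Gamma_1/\sqrt T.\tag{5.10}$$
Fix $m\ge32T^2(T+2)(\Gamma+3)^2$. For $1\le k\le T$, consider the open set
$$\Omega_k:=\{y:\|y\|>\Gamma+2\}\cup\{y:a_i(y)<1/2\text{ for }k\le i\le T\}.$$

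**Lemma 5.2.** *Let $1\le k\le T$.*

1. *On $\Omega_k$, we have $G_T=G_k$ and $\|y+\nabla G_T(y)\|\ge T^{-1/2}$.*
2. *Let $y$ be determined by $\xi_1,\dots,\xi_{k-1}$. Conditionally on those vectors, the closed ball of radius $1/(4\sqrt T)$ about $y$ lies in $\Omega_k$ with probability at least $1-1/(2T(T+2))$.*

*Proof.* The equality holds because either the cutoff vanishes or $\Psi(a_{i-1})=0$ for all $i>k$.

If $\|y\|\ge\Gamma+1$, the radial component of $y+\nabla G_T(y)$ is at least $\|y\|-\Gamma\ge1$, because the cutoff is radially nonincreasing and $H_T\ge0$. If $\|y\|<\Gamma+1$ and $y\in\Omega_k$, let $j\ge1$ be the first index with $a_j<1$. Then $\Psi(a_{j-1})=1$, and
$$\sqrt T\,\xi_j^T\big(y+\nabla G_T(y)\big)\le a_j-\Phi'(a_j)\le-1.$$
The last inequality uses $\Phi'\ge2$ when $a_j\ge-1$, and $\Phi'\ge0$ otherwise.

For part 2, the inclusion can fail only if $\|y\|\le\Gamma+3$ and $a_i(y)\ge1/4$ for some $i\ge k$. The conditional expectation of $\sum_{i\ge k}a_i(y)^2$ is at most $T\|y\|^2/m$. By Markov's inequality, the failure probability is at most $16T(\Gamma+3)^2/m$. $\square$

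**Theorem 5.3.** *Under Parameter Assumption 3.1 and Step Assumption 3.1, finding an $(\epsilon_p,\epsilon_d)$-KKT point requires*
$$c_0\,\frac{LD+K^{-2}\epsilon_p^2\exp(2D/\epsilon_p)}{\epsilon_d^2}$$
*scalar queries on problems with $C^\infty$ data that satisfy Problem Assumption 3.1. The dimension depends on the parameters.*

*Proof.* It suffices to prove the bound for each of the two terms separately. Let $A=2^{-1/2}[\,I\ \ -I\,]\in\mathbb R^{Tm\times2Tm}$. Then $\|A\|=1$ and $A\mathbf 1=0$. Since the components of $A^Tr$ occur in opposite pairs,
$$\|A^Tr-\zeta\|\ge\|r\|/\sqrt2\qquad\text{for all }\zeta\ge0.\tag{5.11}$$

*The exponential term.* Put $M=64K\Gamma_1$ and $T=\lfloor1/(4M^2\eta^2)\rfloor$. By (5.1), this has the required order, and we may assume $T\ge1$. Let $P_k$ be problem (5.7) with
$$q(p)=\|Ap\|^2/(2M),\qquad g(p)=g_k(p):=G_k(Ap)/M.$$
Condition (5.6) holds. Fix $k$, the vectors $\xi_1,\dots,\xi_{k-1}$, and a query.

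Suppose $A\bar p\in\Omega_k$. Then $P_k$ and $P_T$ have the same germs at the query point. By Lemma 5.2 and (5.11), every $\zeta\ge0$ satisfies
$$\|\nabla(q+g_T)(\bar p)-\zeta\|\ge\frac1{M\sqrt{2T}}>\eta.$$
By Lemma 5.1, the query point is not a KKT point of $P_T$. If $\hat\nu>4K$, the same lemma shows that the query is $k$-safe.

Let $\hat\nu\le4K$. By (5.10), the function (5.9) with $g=g_j$ is $1/(8K)$-strongly convex for all $j$ and $\theta$. Denote its minimizer over $Q'$ by $p_j(\theta)$. Given $\theta\in[0,1]$, choose $\theta'\in\{0,1/T,\dots,1\}$ with $|\theta-\theta'|\le1/T$. Lemma 2.1 and (5.10) give
$$\|p_k(\theta)-p_{k-1}(\theta')\|\le8K\,\frac{\Gamma_1}M\Big(\frac1{\sqrt T}+\frac1T\Big)\le\frac1{4\sqrt T}.$$
The $T+2$ points $A\bar p$ and $Ap_{k-1}(\theta')$ do not depend on $\xi_k,\dots,\xi_T$. By Lemma 5.2, with conditional probability at least $1-1/(2T)$, we have $A\bar p\in\Omega_k$ and $Ap_k(\theta)\in\Omega_k$ for every $\theta$.

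In that event, $g_T=g_k$ near $p_k(\theta)$. Thus $p_k(\theta)$ is also a local minimizer of (5.9) over $Q'$ with $g=g_T$, with the same value. By strong convexity it is the unique minimizer. Lemma 5.1 shows that the query is $k$-safe. For either range of $\hat\nu$, the hypothesis of Lemma 3.2 holds.

*The term $LD/\epsilon_d^2$.* This is essentially the bound of [4]. Take $T=\lfloor LD/(8\Gamma_1^2\epsilon_d^2)\rfloor$, again assumed positive. Define $P_k$ by $h=0$ and
$$f(x)=\frac D{\Gamma_1}\Big(\tfrac12\|y\|^2+G_k(y)\Big),\qquad y=\sqrt{L/(2D)}\,Ax.$$
Problem Assumption 3.1 follows from (5.10), and the set (3.2) does not depend on the problem. If $y\in\Omega_k$, the germs of $P_k$ and $P_T$ at $x$ agree. By (5.11), the dual residual of $P_T$ is then at least $\sqrt{LD}/(2\Gamma_1\sqrt T)>\epsilon_d$. Lemmas 5.2 and 3.2 complete the proof. $\square$

Theorems 4.2 and 5.3, with $K=1$, prove (1.3).

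### 5.3. Three variables

The dimension in Theorem 5.3 is exponentially large. To work in fixed dimension, we replace the chain by a planar valley.

Let $c_S=\min\{S'(a):1/12\le S(a)\le7/12\}>0$. Take $0<\lambda\le\min(1/60,c_S/4)$ and positive integers $T$ and $B$ with
$$N:=TB\le1/(12\lambda).\tag{5.12}$$
Let $\xi_1,\dots,\xi_T$ now be independent and uniform on $\{1,\dots,B\}$. Define
$$\gamma_k(s)=\frac1{2\kappa}\sum_{i=1}^k\xi_i\,S(s/B-i+1),\qquad\rho(s)=\int_0^s\Big(2S\big(\tfrac{a+1}2\big)-1\Big)da,$$
$$w(s)=S(s+4)\,S(N+1-s)\,\big(\tfrac12+3\lambda(s+4)\big).$$
These functions have the following properties:

- $0\le\gamma_k'\le1/2$ and $0\le\gamma_k\le N/2$, with $\gamma_k=0$ for $s\le0$ and $\gamma_k=\gamma_T$ for $s\le kB$.
- $0\le\rho(s)\le|s|$ and $|\rho'|\le1$, with $\rho'(s)=\operatorname{sign}s$ for $|s|\ge1$.
- $0\le w\le1$ and $|w'|\le\kappa+3\lambda$, with $w\ge1/2$ and $w'=3\lambda$ on $[-3,N]$.

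On $\mathbb R^2$, put
$$q^\circ(s,u)=\lambda\big(\rho(s+2)+\rho(u)\big),\qquad g_k^\circ(s,u)=-w(s)\,\beta(u-\gamma_k(s)).$$
Then $-1\le g^\circ_k\le0$, and
$$\|\nabla q^\circ\|+\|\nabla g_k^\circ\|\le3\kappa,\qquad\operatorname{supp}g_k^\circ\subset[-4,N+1]\times[-2,N/2+2].\tag{5.13}$$
In particular,
$$\partial_i(q^\circ+g_k^\circ)(y)=-\lambda\qquad\text{if }y_i<-4.\tag{5.14}$$
Finally, consider the closed set
$$Z_k:=\big\{(s,u):s\ge kB,\ \min(|u-\gamma_k(s)|,\,|u-\gamma_T(s)|)\le2\big\}.$$

**Lemma 5.4.** *Let $1\le k\le T$.*

1. *Outside $Z_k$, we have $g_T^\circ=g_k^\circ$ and $\|\nabla(q^\circ+g^\circ_T)\|\ge\lambda/5$.*
2. *Conditionally on $\xi_1,\dots,\xi_{k-1}$, a fixed closed ball of radius $r\ge2$ meets $Z_k$ with probability at most $22\kappa r/B$.*

*Proof.* Outside $Z_k$, either $\gamma_k(s)=\gamma_T(s)$ or both bumps vanish, which proves the equality. For the gradient of $W=q^\circ+g_T^\circ$, there are four cases.

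If $s\le-3$, then $w'\ge0$ and $\gamma_T'=0$, so $\partial_sW\le-\lambda$.

If $-3\le s\le0$, then $\gamma_T=\gamma_T'=0$. For $|u|\le1$, we have $\partial_sW\le\lambda-3\lambda$. For $|u|\ge1$, we have $u\beta'(u)\le0$, so $|\partial_uW|=|\lambda\operatorname{sign}u-w\beta'(u)|\ge\lambda$.

If $0\le s\le N$, evaluate $\beta$ and $\beta'$ at $u-\gamma_T(s)$. Then
$$\partial_sW+\gamma_T'\,\partial_uW=\lambda\big(1+\gamma_T'\rho'(u)-3\beta\big).$$
When $\beta\notin[1/12,7/12]$, this has absolute value at least $\lambda/4$, and $\|(1,\gamma_T')\|<5/4$ gives the claim. Otherwise $|\beta'|\ge c_S$, and $|\partial_uW|\ge c_S/2-\lambda\ge\lambda$.

If $s\ge N$ and $(s,u)\notin Z_k$, then $g_T^\circ$ vanishes nearby and $\partial_sW=\lambda$.

For part 2, let $(\bar s,\bar u)$ be the center of the ball and $s'=\max(\bar s,kB)$. If the ball meets $Z_k$, then $|\bar u-\gamma_j(s')|\le r+2+r/2\le5r/2$ for $j=k$ or $j=T$. In both cases, $\gamma_j(s')$ is $\xi_k/(2\kappa)$ plus terms independent of $\xi_k$. With the other variables fixed, each inequality holds for at most $10\kappa r+1\le11\kappa r$ values of $\xi_k$. $\square$

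**Theorem 5.5.** *Under Parameter Assumption 3.1 and Step Assumption 3.1, finding an $(\epsilon_p,\epsilon_d)$-KKT point requires*
$$c_0\Big(\frac{\epsilon_p}{K\epsilon_d}\Big)^{1/2}\exp\Big(\frac D{2\epsilon_p}\Big)$$
*scalar queries on problems that satisfy Problem Assumption 3.1 with $n=3$, $f=0$ and $h\in C^\infty$.*

*Proof.* Put $\lambda=15\eta$, $R=4/\eta$, $r=12\kappa K$ and $B=\lceil88\kappa r\rceil T$, where $T$ is the largest integer for which (5.12) holds. Then $T$ is the integer part of a quantity of order $(K\eta)^{-1/2}$, as required, and we may assume $T\ge1$. Let $P_k$ be problem (5.7) with
$$q(p)=q^\circ(p-R\mathbf 1),\qquad g(p)=g_k(p):=g_k^\circ(p-R\mathbf 1).$$
Since $1/\tau\le R/4$, we have $q(\mathbf 1/\tau)\le2\lambda R=120$, so (5.6) holds.

Fix $k$, the values $\xi_1,\dots,\xi_{k-1}$, and a query. Let $\Pi$ be the projection onto $Q'$. By Lemma 5.4, with conditional probability at least $1-1/(2T)$, the closed balls of radius $r$ about $\bar p$ and $\Pi\bar p$ both avoid $R\mathbf 1+Z_k$. We show that the query is then $k$-safe.

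The germs of $P_k$ and $P_T$ agree at the query point. If $\hat\nu\le4K$, every minimizer $p$ of (5.9) over $Q'$, with $g=g_k$ or $g=g_T$, satisfies
$$p=\Pi\big(\bar p-\hat\nu\nabla(q+\theta g)(p)\big).$$
By (5.13), it lies within distance $r$ of $\Pi\bar p$, where $g_k=g_T$. Lemmas 2.1 and 5.1 show that the two answers agree, whatever the value of $\hat\nu$.

It remains to exclude (5.8) at $\bar p$. If some $\bar p_i<R/2$, then (5.14) shows that component $i$ of the residual is at most $-\lambda<-\eta$. Otherwise $\zeta_i\le2/R=\eta/2$ for both $i$, and the residual has norm at least $\lambda/5-\eta=2\eta$. Lemma 3.2 now applies. $\square$

**Corollary 5.6.** *Theorems 5.3 and 5.5 hold for relaxed KKT points, with $D$ replaced by $D/2$ in the exponentials.*

*Proof.* Use (5.2) in place of (5.1). A relaxed KKT point has $t\ge-1/\tau=-\sigma$, so part 2 of Lemma 5.1 applies. Neither proof uses $x\ge0$ anywhere else. $\square$

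## 6. A lower bound for the barrier subproblem

Proposition 4.4 shows that diagonal queries give KKT points of (1.1) at polynomial cost. We now show that they do not suffice to solve (1.2) at polynomial cost. As in [5], call $x>0$ an *$\epsilon$-stationary point* of (1.2) if
$$\|\nabla f(x)+v-\mu X^{-1}\mathbf 1\|\le\epsilon\qquad\text{for some }v\in\partial h(x).$$
The proof uses the fact that no quadratic cancels the third derivative of the logarithm.

**Theorem 6.1.** *Let $0<\epsilon\le\mu\le D/C_0$. Finding an $\epsilon$-stationary point of (1.2) requires*
$$c_0\,(\mu/\epsilon)^{1/6}\exp\big(D/(12\mu)\big)$$
*diagonal queries on problems that satisfy Problem Assumption 3.1 with $n=2$, $f=0$ and $h\in C^\infty$, and for which (1.2) has a minimizer.*

*Proof.* Put
$$\tau=\exp\big(11-D/(2\mu)\big),\qquad\eta=\tau\epsilon/\mu,\qquad\alpha=10\eta,\qquad\lambda=6\alpha^{1/3}.$$
All four numbers are small when $C_0$ is large. Use the valley of Section 5.3 with $B=\lceil880\kappa\rceil T$ and with $T$ the largest integer satisfying (5.12). Then $T$ is the integer part of a quantity of order $\eta^{-1/6}$, as required, and we may assume $T\ge1$.

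Let $\ell(t)=\int_1^tS(2a-1)\,da/a$, with integrand zero for $a\le1/2$. Then $\ell=\log$ on $[1,\infty)$, $\ell\ge-\log2$, and $\ell'(t)\le1/t$ for $t>0$. Define $P_k$ by $f=0$ and
$$h(x)=\mu\big[\ell(p_1)+\ell(p_2)+\alpha(q^\circ+g_k^\circ)(y)\big],\qquad p=x/\tau,\quad y=(p-2\cdot\mathbf 1)/\lambda.$$
At $x=\mathbf 1$, we have $\alpha q^\circ(y)\le2\alpha/\tau\le20$, and $\inf h\ge-2\mu$. The gap is therefore at most $\mu(2\log(1/\tau)+22)=D$. The objective of (1.2) tends to infinity at the boundary of the orthant and as $\|x\|\to\infty$, so it has a minimizer. By (5.12) and (5.13), $g_k^\circ(y)=0$ unless $p\in[1,3]^2$.

*Stationary points.* For $P_T$, the gradient of (1.2), multiplied by $\tau/\mu$, has components
$$\ell'(p_i)-1/p_i+(\alpha/\lambda)\,\partial_i(q^\circ+g^\circ_T)(y).$$
If some $p_i<1$, that component is at most $-\alpha$ by (5.14). If $p\ge\mathbf 1$ and $y\notin Z_k$, the norm is at least $\alpha/5=2\eta$ by Lemma 5.4. Hence every $\epsilon$-stationary point has $y\in Z_k$.

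*Answers to a query.* After scaling, a diagonal query to $P_j$ minimizes
$$\varphi_1(p_1)+\varphi_2(p_2)+\alpha g_j^\circ(y)$$
over a box $I_1\times I_2$, where the functions $\varphi_i$ depend only on the query. The minimum is attained. On $[1,3]$, the function $\varphi_i$ is the sum of $\log t$, a quadratic $\pi_i(t)$, and a term coming from $\alpha q^\circ$ with values in $[0,2\alpha]$.

Let $m_i=\min_{I_i}\varphi_i$. Since $-1\le g_j^\circ\le0$, every minimizer satisfies $\varphi_i(p_i)\le m_i+\alpha$. Every minimizer in $[1,3]^2$ therefore lies in $J_1\times J_2$, where
$$J_i:=\{t\in I_i\cap[1,3]:\varphi_i(t)\le m_i+\alpha\}.$$

Suppose that $J_i$ contains four points with consecutive gaps at least $\lambda$. Consider the third divided difference of $\log+\pi_i$ at these points. It equals $1/(3t^3)\ge1/81$ for some $t\in[1,3]$. On the other hand, the four function values lie in $[m_i-2\alpha,m_i+\alpha]$. Their coefficients sum to zero, and the absolute values of the coefficients sum to at most $(\frac16+\frac12+\frac12+\frac16)\lambda^{-3}$. The divided difference is thus at most
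$$\frac{3\alpha}2\cdot\frac4{3\lambda^3}=\frac1{108},$$
a contradiction. Hence three intervals of radius $\lambda$ cover $J_i$. In the variable $y$, nine balls of radius $2$ cover $J_1\times J_2$, and these balls depend only on the query.

Add a tenth ball of radius $2$ about the query point. By Lemma 5.4, all ten avoid $Z_k$ with conditional probability at least $1-440\kappa/B\ge1-1/(2T)$. In that event, $g_k^\circ=g_T^\circ$ near the query point and at every minimizer of the query to $P_k$ or $P_T$. The answers agree by Lemma 2.1, and the query point is not $\epsilon$-stationary. Lemma 3.2 completes the proof. $\square$

Theorem 6.1 bears on the primal stopping test of [10, Section 5.1], which reads $(\xi_{\rm cp}/\nu)^{1/2}\le\epsilon'$. Here $\xi_{\rm cp}\ge\|s\|^2/(2\nu)$ is the model decrease along the Cauchy step $s$. Suppose that $f=0$, the model of $h$ is exact, and the test is met at $x$. Suppose also that (3.3) holds there and that $s$ is interior to its box, as it is in the outer analysis of [10].

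Then $\|s\|\le\sqrt2\nu\epsilon'$, and $u=x+s$ satisfies $\mu X^{-1}\mathbf 1-s/\nu\in\partial h(u)$. Moreover,
$$\mu\|(X^{-1}-U^{-1})\mathbf 1\|\le\frac{\mu\|s\|}{\delta x_{\min}^2}\le\frac{2\sqrt2\,\epsilon'}\delta .$$
Thus $u$ is $\epsilon$-stationary with $\epsilon=\sqrt2(1+2/\delta)\epsilon'$. If $\epsilon\le\mu\le D/C_0$, reaching such a stop requires exponentially many diagonal queries in the worst case, however the earlier iterations are organized.

## 7. Discussion and future work

With scalar step lengths and the bounds outside the proximal operator, (1.3) is the dimension-free complexity of Definition 3.1 under our assumptions. In that model, no other barrier, penalty, multiplier update or randomization improves on the truncated logarithmic barrier by more than a constant factor.

Propositions 4.3 and 4.4 give three ways to obtain a polynomial bound: change the complementarity condition, assume a Lipschitz constant, or scale the proximal term. The last supports the scaling of the trust region suggested in [10, Section 7]. Theorem 6.1 shows that scaling alone is insufficient if the barrier subproblems are still solved to a small Euclidean residual.

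Our hard regularizers depend on the tolerances and are neither convex nor separable. The results say nothing about the asymptotic cost on one fixed problem or about the $\ell_1$ regularizer. They also do not bound every implementation of RIPM, because an implementation that caps $X^{-1}Z$ may violate Step Assumption 3.1 and may stop where (3.3) fails.

We have not determined the best constants in the exponents of Theorem 5.5, Corollary 5.6 and Theorem 6.1. With one variable, the diagonal queries of Proposition 4.4 are scalar queries, so approximate KKT points have polynomial cost. With three variables the cost is exponential. The case of two variables remains open.
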